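\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{cond}{Conditions}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{keywords}{Keywords}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Distribution-free testing of variance components in nonlinear mixed effects models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Deciding which effects of a mixed model are fixed amounts to testing that some variances are zero. When the random effects are Gaussian, the likelihood ratio test behaves in the same way in linear and nonlinear models. We show that, in the logistic growth model, a vanishing departure from normality can drive its level to one. We then determine what can be done when the law of the random effects is arbitrary. For every smooth model, we give a necessary and sufficient condition for variances of the parametric order $N^{-1/2}$ to be detectable. The condition holds locally in all rational models of full rank, where we construct a test with a chi-bar-square limit under every null law. In most nonlinear models, however, the tested variance cannot be estimated at any polynomial rate. The condition fails for every Gompertz design. For the logistic curve it depends on the arithmetic of the observation times, and for badly approximable times we obtain matching upper and lower bounds on the logarithm of the loss. Finally, a nonparametric likelihood ratio test is valid in finite samples and optimal up to logarithmic factors in every model.
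\end{abstract}

\begin{keywords}
Chi-bar-square distribution, minimax testing, nonlinear mixed effects models, nonparametric random effects, variance components
\end{keywords}

\section{Introduction}

Nonlinear mixed effects models describe a population through a common curve whose parameters may change from one individual to the next. These parameters often have a physical meaning, and one wants to know which of them really vary. The question does not involve the shape of their distribution, which is rarely known. The usual answer, however, assumes that it is Gaussian.

Under this assumption the theory is well developed. Following the work of Self and Liang \cite{SL} and of Stram and Lee \cite{StL}, Baey, Courn\`ede and Kuhn \cite{BCK} obtained the chi-bar-square limit of the likelihood ratio test (LRT) for any subset of the variances. They stressed that linearity of the model plays no role in the result. Gu\'edon, Baey and Kuhn \cite{GBK} allowed untested variances to vanish, and Ekvall et al.\ \cite{EHBA} treated singular information. All these results are parametric. Permutation tests are available for linear models \cite{LB,Dri13}. For nonlinear models, the consequences of a wrong random effects distribution have been studied in \cite{HD,Dri20}, and the distribution can be estimated nonparametrically \cite{KW,Mal}. We know of no result saying how small a variance can then be detected.

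Several neighbouring ideas are used below. Functional differencing \cite{Bon,DW,BJW} looks for statistics whose mean is free of the individual effects. Their absence is linked to zero information for a common parameter, as in Chamberlain's theorem on binary panels \cite{Cha}. Unbiased estimation of polynomials under Gaussian noise goes back at least to Stefanski \cite{Ste}, and Gonz\'alez-Sanz et al.\ \cite{GMSS} used it to estimate algebraic sets. The duality between two-point bounds and linear statistics is developed in \cite{DL,JN,PW}. Diophantine properties are known to govern minimax rates in boxcar deconvolution \cite{JR}.

In this paper we characterize the models in which a variance component can be tested at the parametric rate without a distributional assumption, and we quantify the loss in growth models where it cannot. Section \ref{sec:model} introduces the model, and Section \ref{sec:test} contains the main results. Two test procedures are detailed in Section \ref{sec:practical}, and Section \ref{sec:discussion} is a discussion. Proofs are collected in the Appendix.

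\section{Nonlinear mixed effects model}\label{sec:model}

\subsection{Description}

We observe
\begin{equation}\label{eq:model}
y_i=g(\varphi_i)+\varepsilon_i\in\R^J,\qquad \varphi_i\sim G,\qquad \varepsilon_i\sim\mathcal N(0,\Sigma),\qquad 1\le i\le N,
\end{equation}
where all the $\varphi_i$ and $\varepsilon_i$ are independent. We write $\varphi=(u,v)$, with $v\in\R^r$ the tested effects and $u\in\R^{p-r}$ the others. The law $G$ is \emph{any} probability measure on $K=U\times V$, where $U$ and $V$ are compact boxes with nonempty interior. In particular $u$ may be degenerate, and $u$ and $v$ may be dependent. The function $g$ is of class $C^2$ near $K$. Unless stated otherwise, $\Sigma$ is known and positive definite. Our lower bounds hold a fortiori when it is unknown.

We denote by $f_G$ the density of $y_i$, by $\E_G$ the corresponding expectation, and by $\E_\varphi$ the expectation given $\varphi_i=\varphi$. The letters $c,C$ denote positive constants that depend on neither $N$ nor $G$, and may change from line to line.

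\subsection{Examples}\label{sec:examples}

\subsubsection{Rational models}
We call the model \emph{rational} if the coordinates of $g$ are rational functions and its differential has rank $p$ at some point. Linear models of full rank are rational. So is the Emax model $\varphi_1+\varphi_2x_j/(\varphi_3+x_j)$ at $J\ge3$ distinct doses. So are the sums of exponentials $\sum_lA_l\rho_l^{\,j}$ produced by compartment models at $J\ge p$ equally spaced times, with effects $(A_l,\rho_l)_l$.

\subsubsection{Growth curve models}
Given ages $x_1<\dots<x_J$ with $J\ge3$, the logistic model is
\begin{equation}\label{eq:logistic}
g_j(\varphi)=\frac{\varphi_1}{1+\exp\{-(x_j-\varphi_2)/\varphi_3\}}.
\end{equation}
As in the simulations of \cite{BCK}, we ask whether the asymptote $\varphi_1$ is fixed. It is convenient to consider the family
\begin{equation}\label{eq:growth}
g_j(u,v)=m\big(v+e^{a+bx_j}\big),\qquad u=(a,b).
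\end{equation}
The choice $m(w)=1/w$ gives \eqref{eq:logistic}, with $v=1/\varphi_1$. It also gives the Hill model, where $x_j$ is a log-dose. The choice $m(w)=w$ gives asymptotic regression, and $m(w)=e^{-w}$ gives the Gompertz curve. In each case the asymptote is $m(v)$.

\section{Variance components testing}\label{sec:test}

\subsection{Description of the testing problem}

Let $\Gamma_2(G)$ be the covariance matrix of $v$. We test
\[
H_0:\ \Gamma_2(G)=0\qquad\text{against}\qquad H_1(\gamma):\ \tr\Gamma_2(G)\ge\gamma .
\]
Under $H_0$, both the common value $\beta$ of $v$ and the law of $u$ are unknown. The \emph{detection rate} $\gamma_N$ is the infimum of the $\gamma>0$ for which some test has both error probabilities at most $1/4$, uniformly in $G$. In regular Gaussian models the corresponding rate is $N^{-1/2}$.

We first show that the Gaussian LRT does not solve this problem. Consider \eqref{eq:logistic} with $\Sigma=\sigma^2I$, with $\varphi_1=\beta>0$, and with a nondegenerate Gaussian law $G_0$ for $(\varphi_2,\varphi_3)$, all parameters being estimated. Let $s$ be the score for the variance of $\varphi_1$, minus its projection on the scores of the null model. Under the regularity conditions of \cite{BCK}, the quadratic expansion proved there gives
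\begin{equation}\label{eq:lrt}
LRT_N\ \ge\ \frac{1}{\E s^2}\Big(N^{-1/2}\sum_{i=1}^Ns(y_i)\Big)_+^2+o_p(1),
\end{equation}
whether or not the alternative allows correlations with $\varphi_1$.

\begin{prop}\label{prop:fail}
Assume \eqref{eq:lrt}. Whatever the ages, there are laws $G_N$ for $(\varphi_2,\varphi_3)$, with $dG_N/dG_0\to1$ uniformly, under which $LRT_N\to\infty$ in probability although $\varphi_1=\beta$ for all individuals.
\end{prop}

\subsection{Asymptotic properties in general models}

For a measurable function $h$ on $\R^J$, let $\|h\|_\beta^2=\sup_{u\in U}\E_{(u,\beta)}h^2$.

\begin{theorem}\label{th:criterion}
In every model \eqref{eq:model} we have $\gamma_N\ge cN^{-1/2}$, and the following statements are equivalent.
\begin{enumerate}
\item[(a)] $\gamma_N\asymp N^{-1/2}$.
\item[(b)] $\liminf_N\sqrt N\gamma_N<\infty$.
\item[(c)] There are functions $(h_\beta)_{\beta\in V}$ with $\sup_\beta\|h_\beta\|_\beta<\infty$ such that, for all $(u,v)\in K$ and $\beta\in V$,
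\begin{equation}\label{eq:certificate}
\E_{(u,\beta)}h_\beta=0,\qquad \E_{(u,v)}h_\beta\ge|v-\beta|^2 .
\end{equation}
\end{enumerate}
\end{theorem}

The map $\mu\mapsto\E h_\beta(\mu+\varepsilon)$ is an entire function. The parametric rate therefore requires the null surface $g(U\times\{\beta\})$ to lie in the zero set of a nonzero entire function. This is where the structure of $g$ enters. When the functions $h_\beta$ are polynomials, the chi-bar-square calibration is recovered.

\begin{theorem}\label{th:chibar}
Assume that \eqref{eq:certificate} holds with $h_\beta(y)$ a polynomial in $(y,\beta)$, and let
\begin{equation}\label{eq:T}
S_N(\beta)=\frac{\sum_ih_\beta(y_i)}{\{\sum_ih_\beta(y_i)^2\}^{1/2}},\qquad T_N=\Big(\inf_{\beta\in V}S_N(\beta)\Big)_+^2,
\end{equation}
with $0/0=0$. Along every sequence of null laws, $T_N$ converges in distribution to $\frac12\chi_0^2+\frac12\chi_1^2$. Along every sequence with $\sqrt N\tr\Gamma_2(G_N)\to\infty$, it tends to infinity in probability.
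\end{theorem}

The limit depends neither on $r$ nor on the correlations, and the untested variances need not be positive.

\begin{cor}\label{cor:rational}
Consider a rational model and any subset of its effects. Around every point outside a proper algebraic subset of $\R^p$, every small enough box $K$ satisfies the assumption of Theorem \ref{th:chibar}. In particular $\gamma_N\asymp N^{-1/2}$.
\end{cor}

One might expect such a test to come from a good estimator of $\Gamma_2$. In nonlinear models there is usually none.

\begin{theorem}\label{th:estimation}
Assume that $g$ extends holomorphically to $\C^p\setminus Z$, where $Z$ is a proper analytic subset disjoint from $K$. Assume also that $g(u,v)=g(u',v')$ for two points of $\C^p\setminus Z$ with $v\ne v'$. Then, for every $c>0$ and all large $N$, every estimator $\hat\gamma$ satisfies
\[
\sup_GP_G\big(|\hat\gamma-\tr\Gamma_2(G)|>N^{-c}\big)>1/4 .
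\]
\end{theorem}

The two points may be complex and far from $K$, so the theorem applies even when $g$ is an embedding on $K$. For the growth curves \eqref{eq:logistic} and \eqref{eq:growth}, at any ages, such points are given by the constant curves $b=0$. For the rates in a sum of exponentials, or for $\varphi_3$ in the Emax model, they are obtained by setting an amplitude to zero. Thus a variance can be testable at the rate $N^{-1/2}$ without being estimable at any polynomial rate.

\subsection{Asymptotic properties in growth curve models}

We now consider \eqref{eq:growth}, under the following conditions.

\begin{cond}\label{cond:growth}
~
\begin{enumerate}
\item $m(w)=w$, or $m(w)=1/w$ and $V\subset(0,\infty)$.
\item On $U$ we have $b\neq0$, and each $e^{a+bx_j}$ exceeds the length of $V$.
\end{enumerate}
\end{cond}

In the logistic model, the last inequality says that the curves stay below the smallest admissible asymptote at the observed ages. Let $\mathcal L=\{n\in\Z^J:\sum_jn_j=0\}$. A \emph{relation} is a nonzero $n\in\mathcal L$ with $n\cdot x=0$. We set
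\[
\Delta(k)=\min\{|n\cdot x|:\ n\in\mathcal L,\ 0<|n|_1\le2k\},\qquad L_N=\frac{\log N}{\log\log N}.
\]

\begin{theorem}\label{th:growth}
Under Conditions \ref{cond:growth}, the following statements hold.
\begin{enumerate}
\item[(i)] If there is a relation, then $\gamma_N\asymp N^{-1/2}$ on every small enough box around any point whose coordinate $b$ avoids a finite set. If the relation involves only three ages, this holds on every box.
\item[(ii)] If there is no relation, then $\sqrt N\gamma_N\to\infty$. If moreover $\Delta(k)\ge ck^{-\tau}$ for all $k\ge1$, then for large $N$
\begin{equation}\label{eq:rate}
c\,L_N^{1/(\tau+1)}\ \le\ \frac{\log(\sqrt N\gamma_N)}{\log\log N}\ \le\ C\,L_N^{(\tau+3-J)/(\tau+1)} .
\end{equation}
\item[(iii)] Let $J=3$, fix $x_1$, $x_2$ and $K$, and let $x_3$ vary in an open interval on which the conditions hold. For a residual set of values of $x_3$, we have $\limsup_N\log\gamma_N/\log N=0$.
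\end{enumerate}
For the Gompertz curve, $\sqrt N\gamma_N\to\infty$ for every design and every box.
\end{theorem}

The pigeonhole principle gives $\Delta(k)\le Ck^{2-J}$, so that $\tau\ge J-2$. The two sides of \eqref{eq:rate} have the same order when $\tau=J-2$. For instance, the ages $0,1,\sqrt2$ give
\[
\log(\sqrt N\gamma_N)\asymp\sqrt{\log N\,\log\log N}.
\]
By the Borel--Cantelli lemma, almost every design admits every $\tau>J-2$, and then
\[
\gamma_N=N^{-1/2}\exp\big\{(\log N)^{1/(J-1)+o(1)}\big\}.
\]
Designs without a relation do occur in the Hill model. The doses $1,2,4$ give the parametric rate, whereas the doses $1,3,10$ do not. For the latter, $\tau$ is finite by the theory of linear forms in logarithms \cite[Theorem 3.1]{Bak}, so $\gamma_N=N^{-1/2+o(1)}$.

Let us outline the proof of \eqref{eq:rate}. By duality, a good test produces an entire function that is small on the null surface and large elsewhere. Smallness propagates to complex values of the effects. There the function separates into exponentials with distinct frequencies, which forces its first Taylor coefficients to be small. Conversely, these frequencies are dense enough to carry a very accurate quadrature formula, from which we build a polynomial that almost vanishes on the null surface.

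\section{Practical implementation}\label{sec:practical}

\subsection{An explicit statistic for the logistic model}

Take four ages $x_1<x_2<x_3<x_4$ with $x_1+x_4=x_2+x_3$. For a vector $w$ indexed by these ages, let
\[
P(w;\beta)=\beta(w_2w_3-w_1w_4)-w_2w_3(w_1+w_4)+w_1w_4(w_2+w_3).
\]
In \eqref{eq:logistic}, $\log(\varphi_1/g_j-1)$ is affine in $x_j$. Expanding the resulting identity gives
\[
P(g;\beta)=(\beta-\varphi_1)(g_2g_3-g_1g_4),
\]
a four-point form of Verhulst's formula for the asymptote. The last factor is positive, because the curve is strictly log-concave.

Let $h_\beta(y)$ be the product of the two polynomials $P(\cdot\,;\beta)$ built on two disjoint quadruples of this kind. Eight equally spaced ages suffice. Since $h_\beta$ has degree at most one in each observation, $\E_\varphi h_\beta=h_\beta(g(\varphi))\asymp(\varphi_1-\beta)^2$ on any compact set where $\varphi_1>0$ and $\varphi_3\ne0$. Theorem \ref{th:chibar} therefore applies with $v=\varphi_1$.

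The statistic \eqref{eq:T} then requires only a one-dimensional minimization, with no integration over the random effects. The errors need not be Gaussian, and their variances need not be known. It is enough that, given $\varphi_i$, they be independent and centred, with bounded fourth moments and variances bounded below. Indeed, the coefficients of $\beta\mapsto h_\beta(y)$ then have bounded fourth moments, and $\E_\varphi h_\beta^2$ is at least a product of six error variances. The proof of Theorem \ref{th:chibar} uses nothing more.

\subsection{A likelihood ratio test for arbitrary models}

When no polynomial is available, one can replace the Gaussian law in the LRT by an arbitrary one:
\[
\Lambda_N=\log\frac{\sup_G\prod_if_G(y_i)}{\sup_{G\in H_0}\prod_if_G(y_i)} .
\]

\begin{prop}\label{prop:np}
In every model \eqref{eq:model} there is a constant $C_0$ such that, for all $N\ge3$ and $\alpha\in(0,1)$, the test rejecting when $\Lambda_N>C_0(\log N)^{J+1}+\log(1/\alpha)$ has level at most $\alpha$. Its power is at least $3/4$ whenever $\tr\Gamma_2(G)\ge C_\alpha(\log N)^{J+1}\gamma_N$.
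\end{prop}

\section{Discussion}\label{sec:discussion}

The likeness between linear and nonlinear models found in \cite{BCK} depends on the normality of the random effects. Without it, the detection rate depends on the equations satisfied by the null surface, and testing can be far easier than estimation. The design matters as well: under Conditions \ref{cond:growth}, three equally spaced ages secure the parametric rate for the logistic asymptote.

Our results assume bounded effects and a design common to all individuals. They concern rates: we do not claim that $T_N$ is efficient, and we have not assessed it by simulation. The two bounds in \eqref{eq:rate} differ when $\tau>J-2$, and the exact rate for the Gompertz curve remains to be found.

\section{Appendix}

\subsection{Preliminary results}

Let $F_h(\mu)=\E h(\mu+\varepsilon)$, and suppose that $\E h(\mu_0+\varepsilon)^2\le\lambda^2$ for some $\mu_0\in g(K)$. The formula
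\[
F_h(\mu_0+w)=\E\big[h(\mu_0+\varepsilon)\exp(w^t\Sigma^{-1}\varepsilon-\tfrac12w^t\Sigma^{-1}w)\big]
\]
and the Cauchy--Schwarz inequality show that $F_h$ is entire, with
\begin{equation}\label{eq:fock}
|F_h(\mu)|\le C\lambda e^{C|\mu|^2},\qquad\mu\in\C^J .
\end{equation}
If a test based on $N$ observations separates two densities $f$ and $f_0$ with both errors at most $1/4$, then
\begin{equation}\label{eq:twopoint}
\chi^2(f,f_0):=\int(f-f_0)^2/f_0\ \ge\ 1/(2N).
\end{equation}
Indeed, the product measures are at total variation distance at least $1/2$, so $(1+\chi^2)^N\ge2$. Compare the point mass at $(u,\beta)$ with its contamination, in proportion $t$, by the point mass at $(u,v)$, $v\neq\beta$. Then $\chi^2\le Ct^2$ and $\tr\Gamma_2=t(1-t)|v-\beta|^2$. Hence $\gamma_N\ge cN^{-1/2}$.

We write $\|f\|_{G}^2=\int f^2/f_{G}$. The first lemma is a duality statement of the type used in \cite{DL,JN,PW}.

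\begin{lemma}\label{lem:dual}
Let $\beta\in V$, $\psi(u,v)=|v-\beta|^2$ and $\eta,\lambda>0$. Let $K_*\subset K_0\subset K$ be nonempty compact sets with $K_*\subset U\times\{\beta\}$. Assume that
\[
\int\psi\,d(G-G_0)\le\eta+\lambda\|f_G-f_{G_0}\|_{G_*}
\]
for all laws $G$ on $K$, $G_0$ on $K_0$ and $G_*$ on $K_*$. Then there is a function $h$ such that $\E_\varphi h\ge\psi-2\eta$ on $K$, $\E_\varphi h\le\psi$ on $K_0$, and $\E_\varphi h^2\le(2\lambda+2\eta)^2$ on $K_*$.
\end{lemma}

\begin{proof}
In $C(K)\times C(K_0)\times C(K_*)$, consider the triples lying below
\[
\big(\E_\varphi h+t-\psi+2\eta,\quad\psi-\E_\varphi h-t,\quad\lambda^2-\E_\varphi h^2\big)
\]
for some bounded $h$ and real $t$. They form a convex set. Suppose that it misses the open cone of strictly positive triples. By the Hahn--Banach theorem there are nonnegative measures $G,G_0,\nu$, not all zero, against which the displayed triple has a nonpositive integral for all $(h,t)$.

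Varying $t$ shows that $G$ and $G_0$ have the same mass. This mass is not zero, since otherwise $h=0$ would give $\nu=0$. Normalize it to one, and write $\nu$ as a multiple of a law $G_*$. Every bounded $h$ with $\E_{G_*}h^2\le\lambda^2$ then satisfies
\[
\int h(f_G-f_{G_0})+2\eta\le\int\psi\,d(G-G_0).
\]
The supremum of the left side is $\lambda\|f_G-f_{G_0}\|_{G_*}+2\eta$, which contradicts the assumption.

Hence some pair $(h,t)$ makes the triple positive. Evaluating at a point of $K_*$ gives $|t|\le\lambda+2\eta$, so $h+t$ has the required properties.
\end{proof}

\begin{lemma}\label{lem:test}
For every $N$ and $\beta\in V$ there is a function $h$ such that, on $K$,
\[
\E_{(u,v)}h\ge|v-\beta|^2-16\gamma_N,\qquad\E_{(u,\beta)}h\le0,\qquad\|h\|_\beta\le32\sqrt N\gamma_N .
\]
\end{lemma}

\begin{proof}
Let $\gamma=2\gamma_N$ and $K_0=K_*=U\times\{\beta\}$. We check the assumption of Lemma \ref{lem:dual} with $\eta=4\gamma$ and $\lambda=4\sqrt N\gamma$. We may suppose that $D=\int\psi\,dG>4\gamma$. Put $t=2\gamma/D<1/2$. The law $(1-t)G_*+tG_0$ is null, while $(1-t)G_*+tG$ has $\tr\Gamma_2\ge t(1-t)D\ge\gamma$. By \eqref{eq:twopoint}, $2t^2\|f_G-f_{G_0}\|_{G_*}^2\ge1/(2N)$. This is the inequality $D\le\lambda\|f_G-f_{G_0}\|_{G_*}$.
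\end{proof}

\begin{lemma}\label{lem:cont}
Let $\Omega$ be the complement of a proper analytic subset of $\C^d$, let $B\subset\Omega$ be a box of $\R^d$, and let $t_k\to\infty$. Assume that, on each relatively compact open subset of $\Omega$, the functions $f_k$ are eventually holomorphic and $O(t_k^M)$, with $M$ fixed. If $\sup_B|f_k|=O(t_k^{-c})$, then $\sup_E|f_k|\le t_k^{-c+o(1)}$ for every compact $E\subset\Omega$.
\end{lemma}

\begin{proof}
We use standard facts of pluripotential theory \cite{BT,Kli}. Let $w=\limsup_k\log|f_k|/\log t_k$. Its upper semicontinuous regularization $w^*$ is plurisubharmonic or identically $-\infty$, and equals $w$ outside a pluripolar set. Since $w^*\le M$, it extends across the analytic subset, and is constant by Liouville's theorem. A real box is not pluripolar, so the constant is at most $-c$. Thus $w\le-c$ on $\Omega$, and Hartogs' lemma gives uniformity on compact sets.
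\end{proof}

Finally, for a real polynomial $Q$, let $\widetilde Q(y)=\E Q(y+\ii\varepsilon)$. This is a real polynomial, and $\E\widetilde Q(\mu+\varepsilon)=Q(\mu)$ \cite{Ste}.

\subsection{Proof of Proposition \ref{prop:fail}}

Write $u=(\varphi_2,\varphi_3)$ and $g=\beta k(u)$, so that $k\in[0,1]^J$. The scores for the variance of $\varphi_1$ and for $\sigma^2$ are
\[
\tfrac12\E\big[\sigma^{-4}\{k\cdot(y-g)\}^2-\sigma^{-2}|k|^2\,\big|\,y\big]
\quad\text{and}\quad
\tfrac12\E\big[\sigma^{-4}|y-g|^2-\sigma^{-2}J\,\big|\,y\big].
\]
The other scores are $O(1+|y|)$. This is clear for $\beta$. For the mean and covariance of $u$, note that the conditional law of $u$ has density at most $e^{C(1+|y|)}$ with respect to $G_0$. Jensen's inequality applied to $e^{c|u|^2}$ then gives $\E[|u|^2\mid y]\le C(1+|y|)$.

Let the first coordinate of $y$ tend to $+\infty$ or to $-\infty$, the others remaining bounded. Both $1$ and $0$ belong to the support of $k_1(u)$, so its conditional law concentrates at $1$ in the first case and at $0$ in the second. After division by $|y|^2$, the first score tends to $\sigma^{-4}/2$ and to $0$ respectively, while the second tends to $\sigma^{-4}/2$ in both cases. Hence $s(y)/|y|^2$ has two different limits. Since $|s(y)|\le C(1+|y|^2)$, dominated convergence shows that $F_s(\mu)/|\mu|^2$ has the same two limits.

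Let $w(u)=F_s(\beta k(u))$, and suppose that $w=0$ almost surely. For some $\varphi_3\ne0$, the entire function $F_s$ then vanishes at the point with coordinates $\beta/(1+te^{-x_j/\varphi_3})$ for almost all $t>0$. It therefore does so for all complex $t$ other than the poles. As $t$ tends to $-e^{x_1/\varphi_3}$ from either side along the real axis, the first coordinate tends to $\pm\infty$ and the others remain bounded. Both limits would be zero, a contradiction.

So $\E|w|>0$, while $\E w=\E s=0$. Let $w_0=\operatorname{sign}w-\E\operatorname{sign}w$ and $dG_N=(1+AN^{-1/2}w_0)\,dG_0$. For fixed $A$, the resulting laws of the data are contiguous to the original ones, so \eqref{eq:lrt} still holds. Moreover $N^{-1/2}\sum_is(y_i)$ converges to $\mathcal N(A\,\E|w|,\E s^2)$. It remains to let $A=A_N$ tend to infinity slowly enough. \hfill$\square$

\subsection{Proof of Theorem \ref{th:criterion}}

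The lower bound was proved above, and (a) implies (b).

\paragraph{(b) implies (c)}
Fix $\beta$ and $u_0$. Along a subsequence, the functions of Lemma \ref{lem:test} satisfy $\|h\|_\beta\le C$, with $C$ independent of $\beta$. Let $h_\beta$ be a weak limit point in $L^2(\mathcal N(g(u_0,\beta),\Sigma))$. Each $\E_\varphi$ is a continuous functional on this space, so \eqref{eq:certificate} holds. By Mazur's lemma, $h_\beta$ is an almost everywhere limit of convex combinations of these functions. Fatou's lemma gives $\|h_\beta\|_\beta\le C$.

\paragraph{(c) implies (a)}
Let $\beta$ be interior to $V$, and put $\delta=|v-\beta|$. The function $v\mapsto\E_{(u,v)}h_\beta$ is nonnegative and vanishes at $\beta$. Its second derivatives are bounded, by \eqref{eq:fock}, so it is at most $C\delta^2$.

Let $\bar h_\beta$ be $h_\beta$ clipped at $\pm\sqrt N$, and let $R$ be the likelihood ratio of $(u,v)$ to $(u,\beta)$. Since $\log R$ is Gaussian with nonpositive mean and variance at most $C\delta^2$, we have $\E_{(u,\beta)}R^4\mathbf 1_{R>2}\le C\delta^8$. Splitting according to whether $R\le2$ and using H\"older's inequality, we get
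\[
\E_{(u,v)}|h_\beta-\bar h_\beta|\le CN^{-1/2}+CN^{-1/4}\delta^2,\qquad
\E_{(u,v)}\bar h_\beta^2\le C+C\sqrt N\delta^2 .
\]
With $D_\beta=\int|v-\beta|^2dG$, it follows for large $N$ that
\[
\tfrac12D_\beta-CN^{-1/2}\le\E_G\bar h_\beta\le C(D_\beta+N^{-1/2}),\qquad\E_G\bar h_\beta^2\le C(1+\sqrt ND_\beta).
\]

Reject $H_0$ if $N^{-1}\sum_i\bar h_\beta(y_i)>AN^{-1/2}$ for all $\beta\in N^{-1/4}\Z^r$ interior to $V$. Under $H_0$, some grid point has $D_\beta\le CN^{-1/2}$. By Chebyshev's inequality the level is at most $1/4$ for a large constant $A$.

Under $H_1(A'N^{-1/2})$, we have $D_\beta\ge A'N^{-1/2}+|\beta-\int v\,dG|^2$. For large $A'$, the mean $\E_G\bar h_\beta$ exceeds the threshold by at least $D_\beta/4$. By Bernstein's inequality, the empirical mean fails to exceed the threshold with probability at most $\exp(-c\sqrt ND_\beta)$. The sum of these bounds over the grid is at most $Ce^{-cA'}\le1/4$. \hfill$\square$

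\subsection{Proofs of Theorem \ref{th:chibar} and Corollary \ref{cor:rational}}

Write $S_N(\beta)=\{Z_N(\beta)+\sqrt N\,\E_{G_N}h_\beta\}/\hat s(\beta)$, where $\hat s(\beta)^2=N^{-1}\sum_ih_\beta(y_i)^2$. The centred term $Z_N$ is a polynomial in $\beta$ of fixed degree with coefficients $O_p(1)$, and so is $\hat s^2$. Moreover $\hat s^2-\E_{G_N}h_\beta^2\to0$ in probability, uniformly in $\beta$. No $h_\beta$ is the zero polynomial, so by compactness $\E_\varphi h_\beta^2$ lies between two positive constants. Since $\E_{G_N}h_\beta\ge\tr\Gamma_2(G_N)$, the second assertion follows.

Under a null law with $v=\beta_N$, Lyapunov's theorem shows that $S_N(\beta_N)$ converges to $\mathcal N(0,1)$. With probability tending to one, $S_N$ has a minimizer $\hat\beta$. The inequality $S_N(\hat\beta)\le S_N(\beta_N)$ gives $\sqrt N|\hat\beta-\beta_N|^2=O_p(1)$. Therefore
\[
S_N(\beta_N)\ge S_N(\hat\beta)\ge Z_N(\hat\beta)/\hat s(\hat\beta)=S_N(\beta_N)+o_p(1),
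\]
which proves the theorem.

In a rational model, the field $\R(g_1,\dots,g_J)$ has transcendence degree $p$, so each coordinate $v_l$ is algebraic over it. Clearing denominators in the minimal polynomial, we obtain a real polynomial $P_l$ such that $P_l(g(\varphi),v_l)=0$. By separability, the rational function $\partial_tP_l(g(\varphi),t)|_{t=v_l}$ is not zero. Exclude its zeros and the poles of $g$. On a small box around any remaining point, $|P_l(g(\varphi),\beta_l)|\ge c|v_l-\beta_l|$. Let $Q_\beta(\mu)=\sum_lP_l(\mu,\beta_l)^2$. A constant multiple of $\widetilde Q_\beta$ then satisfies \eqref{eq:certificate}. \hfill$\square$

\subsection{Proof of Theorem \ref{th:estimation}}

Choose $\beta\in V$ such that $\psi=\sum_l(v_l-\beta_l)^2$ takes different values at the two given points. This is possible because the difference is a nonconstant affine function of $\beta$. Let $K_0=K$ and $K_*=\{(u_0,\beta)\}$.

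Suppose that, along a subsequence, some estimator has error at most $N^{-c}$ with probability at least $3/4$ under every law. Let $\|f_G-f_{G_0}\|_{G_*}<N^{-1/2}$ and $t\in\{1/4,1/2\}$. By \eqref{eq:twopoint}, the values of $\tr\Gamma_2$ under $(1-t)G_*+tG$ and $(1-t)G_*+tG_0$ differ by at most $2N^{-c}$. The first of these values is
\[
t\int\psi\,dG-t^2\Big|\int(v-\beta)\,dG\Big|^2 .
\]
Eliminating the terms in $t^2$ gives $\int\psi\,d(G-G_0)\le20N^{-c}$. For all other pairs, $\int\psi\,d(G-G_0)\le C\sqrt N\|f_G-f_{G_0}\|_{G_*}$, since $\psi$ is bounded on $K$.

Lemma \ref{lem:dual} thus provides functions $h_N$ with $|F_{h_N}\circ g-\psi|\le40N^{-c}$ on $K$, which satisfy \eqref{eq:fock} with $\lambda=C\sqrt N$. By Lemma \ref{lem:cont}, $F_{h_N}\circ g\to\psi$ on $\C^p\setminus Z$. This is impossible, since $g$ takes the same value at the two given points and $\psi$ does not. \hfill$\square$

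\subsection{Proof of Theorem \ref{th:growth}}

For $\varphi\in K$ and $\beta\in V$, put $\delta=v-\beta$ and
\[
z_j=m^{-1}(g_j)-\beta=e^{a+bx_j+\zeta_j},\qquad\zeta_j=\log(1+\delta e^{-a-bx_j}).
\]
For $n\in\mathcal L$ we have $z^n=\exp(b\,n\cdot x+n\cdot\zeta)$. Let $\kappa\in\R^J$ be the vector of coefficients of the second divided difference on three of the ages, so that $\sum_j\kappa_j=\kappa\cdot x=0$. The function $t\mapsto\log(e^{a+bt}+\delta)$ has second derivative $b^2\delta e^{a+bt}/(e^{a+bt}+\delta)^2$. Conditions \ref{cond:growth} therefore give
\begin{equation}\label{eq:zeta}
|\zeta|_\infty\le C_1|\delta|,\qquad|\kappa\cdot\zeta|\ge c_1|\delta| .
\end{equation}
Let $W=\prod_jz_j$ if $m(w)=w$, and $W=\prod_jg_j^2z_j$ if $m(w)=1/w$. Then $W$ lies between two positive constants. If $|n|_\infty\le D$, then $W^Dz^n$ is a polynomial in $(g,\beta)$ of degree at most $CD$, and the moduli of its coefficients sum to at most $e^{CD}$.

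\paragraph{Proof of (i)}
Let $n$ be a relation and $D=|n|_\infty$. The polynomial $Q_\beta(g)=W^{2D}(1-z^n)^2$ is of order $(n\cdot\zeta)^2$. If $|n\cdot\zeta|\ge c|\delta|$, a multiple of $\widetilde Q_\beta$ satisfies \eqref{eq:certificate}, and Theorem \ref{th:criterion} applies. When $n$ involves three ages, it is proportional to a vector $\kappa$, and we use \eqref{eq:zeta}. In general, $n\cdot\zeta/\delta$ is continuous and equals $e^{-a}\sum_jn_je^{-bx_j}$ at $\delta=0$. This sum has finitely many real zeros, and the inequality holds on small boxes away from them.

\paragraph{Lower bound in (ii)}
Let $\beta$ and $v_1$ be the endpoints of $V$. Take $h$ from Lemma \ref{lem:test} and put $F=F_h/(\sqrt N\gamma_N)$. Then $|F(\mu)|\le Ce^{C|\mu|^2}$, and $|F\circ g|\le16N^{-1/2}$ on $U\times\{\beta\}$. The function
\[
H(z)=F\big(m(\beta+z_1),\dots,m(\beta+z_J)\big)
\]
is holomorphic and bounded on a fixed polydisc around $0$. Let $H_k$ be its homogeneous part of degree $k$, and let $p_k(b)=H_k(e^{bx_1},\dots,e^{bx_J})$. Cauchy's estimates give $|p_k(b)|\le C^{k+1}e^{Ck|b|}$ on $\C$.

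Choose a real $a_0$ such that $(e^{a+bx_j})_j$ lies in the polydisc whenever $\operatorname{Re}a=a_0$ and $|b|\le1$. By Lemma \ref{lem:cont}, $|H|\le N^{-1/3}$ at these points for large $N$. Taking Fourier coefficients in $\operatorname{Im}a$ gives $|p_k(b)|\le C^kN^{-1/3}$ for $|b|\le1$. For $R\ge1$, the three circles theorem with radii $1,R,eR$ yields
\[
\sup_{|b|\le R}\log|p_k(b)|\le-\frac{\log N}{3(1+\log R)}+C(k+1)R .
\]

Let $R(k)=\max\{1,2\pi/\Delta(k)\}$, and let $k_N$ be the largest integer with $k_NR(k_N)\le c_0L_N$. Since there is no relation, $k_N\to\infty$. Since $\Delta(k)\le C/k$, we have $k_N^2\le CL_N$. For a small constant $c_0$, the last display gives $|p_k(b)|\le e^{-L_N/5}$ for all $k\le k_N$ and $|b|\le R(k_N)$.

Now $p_k(\ii t)$ is a trigonometric sum whose coefficients are those of $H_k$, and whose frequencies are $\Delta(k_N)$-separated. Ingham's inequality \cite{Ing} states that, for $\Delta$-separated frequencies and $R\ge2\pi/\Delta$,
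\[
\sum_\lambda|c_\lambda|^2\le\frac CR\int_{-R}^R\Big|\sum_\lambda c_\lambda e^{\ii\lambda t}\Big|^2dt .
\]
Hence all Taylor coefficients of $H$ up to degree $k_N$ are at most $Ce^{-L_N/5}$. They determine those of $F$ at $(m(\beta),\dots,m(\beta))$ up to the same degree, through a fixed biholomorphic change of variables. By Cauchy's estimates the latter are at most $C^{k_N}e^{-L_N/5}$. The growth bound on $F$ shows that its homogeneous part of degree $k\ge1$ at this point is at most $(C/k)^{k/2}$ on $g(K)$. Therefore, for large $N$,
\[
\sup_{g(K)}|F|\le C^{k_N}e^{-L_N/5}+(C/k_N)^{k_N/2}\le e^{-(k_N\log k_N)/3}.
\]

On the other hand, $F(g(u,v_1))\ge|v_1-\beta|^2/(\sqrt N\gamma_N)-16N^{-1/2}$. Since $k_N\log k_N=o(\log N)$, we conclude that
\[
\log(\sqrt N\gamma_N)\ge\tfrac14k_N\log k_N\longrightarrow\infty .
\]
If $\Delta(k)\ge ck^{-\tau}$, then $k_N\ge cL_N^{1/(\tau+1)}$, which gives the left side of \eqref{eq:rate}.

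\paragraph{Upper bound in (ii)}
We need a quadrature formula on irregular nodes.

\begin{lemma}\label{lem:quad}
Fix $B\ge1$, and let $\ell\ge2$ and $\rho>0$ with $\rho\log\ell$ small enough. Let $\Lambda\subset[-\ell,\ell]$ be a finite set lying within distance $\rho$ of every point of $[-\ell,\ell]$. There are real numbers $(c_\lambda)_{\lambda\in\Lambda}$ such that
\[
\sum_\lambda|c_\lambda|e^{B|\lambda|}\le C_2:=2e^B,\qquad\sup_{|b|\le B}\Big|\sum_\lambda c_\lambda e^{b\lambda}-1\Big|\le C_2(C\rho)^{c\ell/\rho}.
\]
\end{lemma}

\begin{proof}
Let $d=\lfloor\ell/(25\rho)\rfloor$, and let $P\neq0$ be a polynomial of degree at most $d$. Put $f(t)=P(\ell t)(1-t^2)^d$ on $[-1,1]$, and $M=\sup_{|t|\le1/2}|P(\ell t)|$. We have $\|f\|_\infty\ge(3/4)^dM$, while Chebyshev's extremal property gives $|P(\ell t)|\le4^dM$ on $[-1,1]$. Hence $|f|$ is maximal at a point where $1-t^2\ge3/16$, so that $|t|\le0.91$.

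Bernstein's inequality gives $|f'|\le10d\|f\|_\infty$ on $[-0.95,0.95]$. At the nearest point of $\Lambda/\ell$ we therefore have $|f|\ge\|f\|_\infty/2$. Thus $|P(0)|\le2\max_\Lambda|P|$. By the Hahn--Banach theorem there are weights with $\sum|w_\lambda|\le2$ such that $\sum w_\lambda P(\lambda)=P(0)$ for all such $P$.

We localize these weights with a fast decreasing polynomial, in the sense of \cite{IT}. For $j\ge0$ with $2^j\le\ell$, let $D_j$ be the least odd integer exceeding $e\ell2^{-j}$, and set
\[
q_j(\lambda)=\frac{\sin\{D_j\arcsin(\lambda/\ell)\}}{D_j\lambda/\ell},\qquad q=\prod_jq_j^{\lceil B2^{j+1}\rceil}.
\]
Each $q_j$ is a polynomial with $q_j(0)=1$. It is bounded by $1$ on $[-\ell,\ell]$, and by $1/e$ when $2^j\le|\lambda|\le\ell$. Hence $q(0)=1$, $|q(\lambda)|\le e^{B-B|\lambda|}$ on $[-\ell,\ell]$, and $\deg q\le C\ell\log\ell\le d/2$.

The weights $c_\lambda=w_\lambda q(\lambda)$ satisfy the first inequality, and reproduce $P(0)$ for all $P$ of degree less than $s=\lfloor d/2\rfloor+1$. The Taylor remainder of order $s$ of $e^{b\lambda}$ is at most $(eB\ell/s)^se^{B|\lambda|}$, which gives the second inequality.
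\end{proof}

Let $k$ be large, and let $\mathcal H$ be the real span of $\mathcal L$. For a small constant $c$, the convex body $\{\xi\in\mathcal H:|\xi|_1\le k,\ |\xi\cdot x|\le ck^{-\tau}\}$ contains no nonzero point of $\mathcal L$. Its volume is of order $k^{J-2-\tau}$. By Minkowski's second theorem its successive minima, which are at least one, are at most $Ck^{\tau+2-J}$. Put $\ell=k^{\tau+3-J}\ge k$. As in the classical transference argument \cite{Cas}, for every $\xi\in\mathcal H$ there is then an $n\in\mathcal L$ with
\[
|n-\xi|_1\le C\ell,\qquad|(n-\xi)\cdot x|\le Ck^{2-J}.
\]
Apply this to $\xi=\pm A\ell\kappa+\lambda\xi_0$, where $\xi_0\in\mathcal H$ is fixed with $\xi_0\cdot x=1$, and $|\lambda|\le\ell$. We find that each of the two sets
\[
\Lambda_\pm=\{n\cdot x:\ n\in\mathcal L,\ |n\mp A\ell\kappa|_1\le C_3\ell\}\cap[-\ell,\ell]
\]
satisfies the assumption of Lemma \ref{lem:quad} with $\rho=Ck^{2-J}$. Neither $C_3$ nor $\rho$ depends on $A$.

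Take $B\ge\max\{1,\sup_U|b|\}$, $A=(C_1C_2C_3+1)/c_1$ and $k=\lceil C'L_N^{1/(\tau+1)}\rceil$. For a large constant $C'$, the quadrature error is at most $\exp(-ck^{\tau+1}\log k)\le1/N$. Let $n(\lambda)$ be the vector with frequency $\lambda$, and define
\[
R_\pm=\sum_{\lambda\in\Lambda_\pm}c_\lambda^\pm z^{n(\lambda)}
=e^{\pm A\ell\kappa\cdot\zeta}\sum_{\lambda\in\Lambda_\pm}c^\pm_\lambda e^{b\lambda}e^{(n(\lambda)\mp A\ell\kappa)\cdot\zeta}.
\]
If $\delta=0$, then $|R_\pm-1|\le1/N$. In general, the last sum has modulus at most
\[
1+N^{-1}+C_2\big(e^{C_1C_3\ell|\delta|}-1\big)\le N^{-1}+e^{C_1C_2C_3\ell|\delta|}.
\]
By \eqref{eq:zeta}, one of the two signs gives $\pm\kappa\cdot\zeta\le-c_1|\delta|$. For that sign, $|R_\pm|\le N^{-1}+e^{-|\delta|}$. Consequently $S=(1-R_+)^2+(1-R_-)^2$ satisfies
\[
S\ge c\delta^2-N^{-2}\ \text{ on }K,\qquad S\le2N^{-2}\ \text{ if }\delta=0 .
\]

Let $D\le C\ell$ be an integer bounding all the exponents, and put $Q_\beta(g)=W^{2D}S$. This is a polynomial in $(g,\beta)$ of degree at most $C\ell$, and the moduli of its coefficients sum to at most $e^{C\ell}$. Gaussian moments of order $C\ell$ are at most $e^{C\ell\log\ell}$. Bounding the monomials one at a time, we get
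\[
\E_G\sup_{\beta\in V}\Big|N^{-1}\sum_i\widetilde Q_\beta(y_i)-\int Q_\beta(g)\,dG\Big|\le s_N:=N^{-1/2}e^{C''\ell\log\ell},
\]
where $C''$ is also large enough that $2N^{-2}W^{2D}\le s_N$.

Reject $H_0$ if $\inf_\beta N^{-1}\sum_i\widetilde Q_\beta(y_i)>5s_N$. By Markov's inequality, the supremum above is at most $4s_N$ with probability at least $3/4$. On that event the test accepts under $H_0$, and it rejects as soon as $ce^{-C\ell}\tr\Gamma_2(G)>10s_N$. Hence $\log(\sqrt N\gamma_N)\le C\ell\log\ell$, which is the right side of \eqref{eq:rate}.

\paragraph{Proof of (iii)}
Let $\omega=(x_3-x_1)/(x_2-x_1)$. Fix an admissible rational $\omega_0$ with denominator $q$, and an integer $M\ge1$. For $\omega\ne\omega_0$, put $\eta=|\omega-\omega_0|$ and $N=\lceil\eta^{-2M}\rceil$. We claim that $\gamma_N\ge\eta^4$ for all small $\eta$.

Suppose that this fails along a sequence $\eta\to0$, and let $\beta=\min V$. Lemma \ref{lem:test} gives entire functions $F$ such that
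\[
|F(\mu)|\le C\eta^{-M}e^{C|\mu|^2},\quad|F(g(u,\beta))|\le16\eta^4,\quad F(g(u,\beta+\eta))\ge\eta^2-16\eta^4 .
\]
Fix $u$ interior to $U$. For small $\eta$ there are $(a,b)\in U$ and a real $t_*=O(\eta)$ such that $g(u,\beta+\eta)=\mu(t_*)$, where
\[
\mu(t)=\big(m(\beta+e^{a+bx_1}),\ m(\beta+e^{a+bx_2}),\ m(\beta+e^{a+bx_3+t})\big).
\]
The function $\Phi=F\circ\mu$ is holomorphic and $O(\eta^{-M})$ on $|t|\le1$.

Adding $2\pi\ii qj(-x_1,1)/(x_2-x_1)$ to $(a,b)$ changes $g(a,b,\beta)$ into $\mu(t_j)$, where $t_j=2\pi\ii qj(\omega-\omega_0)$. For $j=0,\dots,M+2$, the corresponding translates of $U$ avoid the poles of the limiting design $\omega_0$. Lemma \ref{lem:cont} therefore gives $|\Phi(t_j)|\le\eta^3$ for small $\eta$. Lagrange interpolation at these $M+3$ points has bounded weights at $t_*$, and a remainder $O(\eta^{M+3}\eta^{-M})$. Thus $\Phi(t_*)=O(\eta^3)$, which contradicts $\Phi(t_*)\ge\eta^2-16\eta^4$.

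By the claim, the set of $\omega$ such that $\gamma_N\ge N^{-2/M}$ for some $N\ge M$ contains a dense open set. Intersecting over $M$ proves (iii), since $\gamma_N$ is bounded.

\paragraph{The Gompertz curve}
If $\liminf\sqrt N\gamma_N<\infty$, Theorem \ref{th:criterion} gives a nonzero entire function $F$ with $F(g(a,b,\beta))=0$ on $U$, hence on $\C^2$. The numbers $e^{bx_j}$ are rationally independent for all real $b$ outside a countable set. Fix such a $b$, and take $e^a=\ii t$ with $t>0$. By Kronecker's theorem, the points $g(a,b,\beta)$ are dense in the torus $\{|\mu_j|=e^{-\beta},\ 1\le j\le J\}$. So $F$ vanishes on this torus and is identically zero, a contradiction. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:np}}

We follow the bracketing method of \cite{WS,GV}. There is a family $\mathcal F$ of at most $\exp\{C(\log N)^{J+1}\}$ functions such that each $f_G$ lies below some $\bar f\in\mathcal F$ with $\int(\bar f-f_G)\le N^{-2}$. To construct it, expand the factor $\exp(y^t\Sigma^{-1}g)$ of the Gaussian density to order $C\log N$ on the ball $|y|\le C\sqrt{\log N}$. This involves $O(\log^JN)$ weighted moments of $g$, each at most $N^C$, which we round to precision $N^{-C}$. Outside the ball we use the supremum of all the densities.

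Let $t$ be the threshold. Under a null density $f_0$, Markov's inequality and a union bound give
\[
P(\Lambda_N>t)\le\sum_{\bar f\in\mathcal F}P\Big(\prod_i(\bar f/f_0)(y_i)>e^t\Big)\le|\mathcal F|\,e^{1-t}\le\alpha
\]
for a suitable $C_0$.

Now let $\tr\Gamma_2(G)\ge2M\gamma_N$ with $M\ge1$, and let $G_0$ be null. The mixture $G'=(1-1/M)G_0+G/M$ has $\tr\Gamma_2\ge2\gamma_N$, so it can be tested against $G_0$. This forces $\int\sqrt{f_{G'}f_{G_0}}\le1-c/N$. By concavity, $\int\sqrt{f_Gf_{G_0}}\le1-cM/N$. The upper bracket of $f_{G_0}$ therefore satisfies $\int\sqrt{f_G\bar f}\le1-(cM-1)/N$. Applying Markov's inequality to $\prod_i(\bar f/f_G)^{1/2}(y_i)$ for each such bracket, we obtain
\[
P_G(\Lambda_N\le t)\le|\mathcal F|\,e^{t/2+1-cM}.
\]
This is at most $1/4$ when $M$ is a large enough multiple of $(\log N)^{J+1}$. \hfill$\square$

\end{document}
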